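\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newcommand{\SPD}{\mathcal S_{++}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\Corr}{\mathcal C^+}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\AI}{\mathrm{AI}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\off}{off}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf Center Dependence of Riemannian Gaussian Distributions on Correlation Matrices in Every Dimension and at Every Dispersion}
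\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normalizing constant of the quotient-affine Riemannian Gaussian on $p\times p$ correlation matrices is known to vary with the center when $p=3$ and the dispersion $\sigma$ is sufficiently small. We prove that it varies for every $p\ge3$ and every $\sigma>0$. The identity is always a nondegenerate local maximum, and we give a formula for the Hessian there. The oscillation of the log-normalizer over all centers has exact order $\sigma^2$ on the whole half-line, with a coefficient of order $p^2$ both as $\sigma\to0$ and as $\sigma\to\infty$. At generic singular correlation matrices, the normalizer converges to that of the positive definite cone of size $p-1$. The Fr\'echet estimator is inconsistent at almost every parameter value. The maximum likelihood estimator, taken over the entire parameter space, exists and is strongly consistent and asymptotically normal.
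\end{abstract}

\section{Introduction}

A correlation matrix records a covariance matrix up to the units of its variables. The set
\[
\Corr_p=\{C\in\Sym^p: C\succ0,\ C_{11}=\dots=C_{pp}=1\},
\]
where $\Sym^p$ denotes the real symmetric matrices, is thus a quotient of the symmetric positive definite (SPD) cone $\SPD^p$. It has dimension $d=p(p-1)/2$ and inherits the quotient-affine metric \citep{DG19,TP21}. Writing $\rho$ and $\vol$ for the distance and volume of this metric, \citet{You26} introduced the Riemannian Gaussian $\mathcal N(C,\sigma)$ with density
\[
C'\mapsto\frac{e^{-\rho(C,C')^2/(2\sigma^2)}}{Z(C,\sigma)},
\qquad
Z(C,\sigma)=\int_{\Corr_p}e^{-\rho(C,C')^2/(2\sigma^2)}\,d\vol(C').
\]
Our subject is the dependence of $Z$ on the center $C$.

This dependence decides how the model should be fitted. If $Z$ is free of $C$, the maximum likelihood estimator (MLE) of the center is the Fr\'echet mean, which requires no integration. If not, the Fr\'echet mean can converge to the wrong matrix, and log-densities with different centers cannot be compared without their normalizers.

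The normalizer is free of the center on the SPD cone \citep{Said17} and on other homogeneous spaces \citep{Chen24}. For correlation matrices, \citet[Propositions 5 and 6]{You26} showed that it is free of the center when $p=2$, and that it varies when $p=3$ and $\sigma$ is sufficiently small. That argument detects the variation through scalar curvature, as in the theory of small geodesic balls \citep{Gray73,KV82}, so it gives no information at a prescribed $\sigma$. You also proved consistency of the MLE on compact parameter sets, and left open higher dimensions, finite dispersion, and further likelihood asymptotics. Later work relates the metric to classical tests \citep{Kuk26} and to global parametrizations \citep{AH26}. We know of none that treats the normalizer.

We establish center dependence for all $p\ge3$ and all $\sigma>0$ (Theorem~\ref{thm:main}). In place of a small-dispersion expansion, the proof uses an inequality between the Laplacians of $\rho^2$ in its two arguments, valid at every distance from the identity. We then determine the order of the variation (Theorem~\ref{thm:size}), show that Fr\'echet estimation is generically inconsistent (Corollary~\ref{cor:drift}), and obtain the limit law of the unrestricted MLE (Theorem~\ref{thm:mle}).

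Section~\ref{sec:geometry} prepares the geometry. Section~\ref{sec:center} contains the results on the normalizer, and Section~\ref{sec:likelihood} those on the likelihood. Section~\ref{sec:discussion} describes what remains open. All proofs are in the Supplementary Materials.

\section{Quotient-affine geometry in normal coordinates}\label{sec:geometry}

Throughout, $p\ge3$. We write $\langle X,Y\rangle=\tr(X^TY)$, $\|\cdot\|$ for the Frobenius or Hilbert--Schmidt norm, and $[X,Y]=XY-YX$. The map $\pi$ sends a covariance matrix to its correlation matrix.

We use the following facts from \citet[Proposition 1]{You26}. The map $\pi$ is a Riemannian submersion onto a complete manifold, the distance from a point to a fiber is attained, cut loci are null, and ball volumes grow at most exponentially, uniformly in the center. By dominated convergence, $Z$ is therefore locally Lipschitz and differentiable in $(C,\sigma)$, with
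\begin{equation}\label{eq:score}
\nabla_C\log Z(C,\sigma)=\sigma^{-2}\,\E\{\Log_C(C')\},\qquad C'\sim\mathcal N(C,\sigma),
\end{equation}
as in \citet[Theorem 1]{You26}. Here and below, $\Exp$ and $\Log$ refer to the quotient.

\subsection{The SPD cone}

All our calculations reduce to functions of one linear operator. Let $H\in\Sym^p$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $q_i$, and put
\[
TX=\tfrac12[H,X],\qquad t_{ij}=\tfrac12(\lambda_i-\lambda_j),\qquad M=T\coth T,\qquad N=T/\sinh T.
\]
The operator $T$ is self-adjoint and exchanges symmetric and skew matrices. For an even function $w$, the operator $w(T)$ acts on $\Sym^p$ with eigenvalues $w(t_{ij})$, $i\le j$, in the orthonormal basis $Q_{ii}=q_iq_i^T$, $Q_{ij}=(q_iq_j^T+q_jq_i^T)/\sqrt2$. In particular, $0\prec N\preceq1\preceq M\preceq1+\|H\|$.

The affine-invariant metric is $\tr(\Sigma^{-1}V\Sigma^{-1}V)$, with distance $d_\AI$. We identify the tangent space at $e^H$ isometrically with $\Sym^p$ through $V\mapsto e^{-H/2}Ve^{-H/2}$. The differential of the matrix exponential at $H$ is then $N^{-1}$, with determinant
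\[
j_p(H)=\prod_{i<j}\frac{\sinh t_{ij}}{t_{ij}}.
\]
The distance is convex along geodesics and satisfies \citep[Chapter 6]{Bhatia07}
\begin{equation}\label{eq:emi}
d_\AI(e^Y,e^H)\ge\|Y-H\|,\qquad Y,H\in\Sym^p.
\end{equation}
The Jacobi equation along $s\mapsto e^{sH}$ is $V''=T^2V$. By the second variation formula, the Hessian of $d_\AI^2/2$ at the pair $(I,e^H)$ is
\begin{equation}\label{eq:hess}
(Y,V)\mapsto\langle Y,MY\rangle-2\langle Y,NV\rangle+\langle V,MV\rangle.
\end{equation}

The normalizer on the cone is $Z_p^\AI(\sigma)=\int_{\Sym^p}e^{-\|H\|^2/(2\sigma^2)}j_p(H)\,dH$. In spectral coordinates \citep{Said17},
\begin{equation}\label{eq:weyl}
j_p(H)\,dH\propto\prod_{i<j}\sinh t_{ij}\;d\lambda\,dq,
\qquad \sum_{i<j}t_{ij}=\eta_p^T\lambda,
\end{equation}
where $dq$ is Haar measure, $\eta_p=((p+1-2i)/2)_{i\le p}$, and $\|\eta_p\|^2=p(p^2-1)/12$.

\subsection{Frames, volume density, and curvature}

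To compare centers, we move each of them to the identity. The isometry $\Sigma\mapsto C^{-1/2}\Sigma C^{-1/2}$ turns the fibers of $\pi$ into the orbits $\{g\Sigma g^T:g\in\fa_+\}$. Here
\[
\fa=\{C^{-1/2}AC^{1/2}:A\text{ diagonal}\},
\]
and $\fa_+$ consists of the elements of $\fa$ whose eigenvalues are all positive. Every $X\in\fa$ satisfies
\begin{equation}\label{eq:real}
\|\sym X\|^2-\|\skw X\|^2=\tr(X^2)\ge0 .
\end{equation}
Hence $\fa$ has a basis $X_k=S_k+W_k$, $k\le p$, with $W_k$ skew and the $S_k$ symmetric and orthonormal. Let $U_1,\dots,U_d$ be an orthonormal basis of the horizontal space $\cH=\{S_1,\dots,S_p\}^\perp\subset\Sym^p$. We call $(X_k,U_a)$ a \emph{frame at $C$}. With this identification, $\Exp_C(H)=\pi(C^{1/2}e^HC^{1/2})$ for $H\in\cH$.

By \eqref{eq:real}, the frames at all centers form a bounded set. Let $\cF$ be its compact closure, whose elements we also call frames. For each of them, the $S_k$ and $U_a$ form an orthonormal basis of $\Sym^p$, and the span $\fa$ of the $X_k$ is commutative, contains $I$, and satisfies \eqref{eq:real}. Such limits of diagonal algebras are familiar in Lie theory \citep{Hae13}. We regard $X,S,W,U$ as linear maps, so that $Sa=\sum_ka_kS_k$, and denote adjoints by a star. Set
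\[
K=\sym(e^{-T}X)=\cosh(T)S-\sinh(T)W,
\qquad
J(H)=j_p(H)\frac{\det(S^*NK)}{\det(K^*K)^{1/2}}.
\]

\begin{lemma}[Volume density]\label{lem:density}
For every frame in $\cF$ and every $H\in\cH$, the map $K$ is injective and $|J(H)|\le j_p(H)\le e^{\|\eta_p\|\|H\|}$. For a frame at $C$, the Jacobian of $\Exp_C$ is $|J|$. Uniformly over $\cF$, as $H\to0$,
\begin{equation}\label{eq:Jexp}
\log J(H)=\tfrac16\|TU\|^2-\tfrac12\|U^*TW\|^2+O(\|H\|^3).
\end{equation}
\end{lemma}

The two quadratic terms correspond to the two terms in the curvature formula of \citet{ON66}. Their trace can be evaluated in any dimension.

\begin{proposition}[Scalar curvature]\label{prop:scal}
For any frame at $C$,
\[
\Scal(C)=-\frac{p(p-1)(p-2)}8-\frac14\sum_{k,l}\|[W_k,W_l]\|^2+\frac34\sum_{k,a,b}\langle U_a,[W_k,U_b]\rangle^2.
\]
Moreover, $\sup\Scal-\inf\Scal\le p^2-1$. If $C_{12}=r$ and all other correlations vanish, then $\Scal(C)=-p(p-1)(p-2)/8+3(p-2)r^2/4$.
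\end{proposition}

For $p=3$, the last value is $-3(1-r^2)/4$, which \citet{You26} obtained by a different calculation. Since sectional curvature is at least $-1/2$, the proposition also bounds it from above. This disagrees with the unboundedness asserted in Theorem 2.1 of the arXiv version of \citet{TP22}. We do not use the curvature formula of that paper.

Integrating $J$ may count a point more than once, so lower bounds on $Z$ require injectivity. Call a frame \emph{$R$-regular} if two conditions hold on the ball $\{H\in\cH:\|H\|\le R\}$. First, $J$ has no zero there. Second, $ge^Hg^T=e^{H'}$ with $g\in\fa_+$ and $H,H'$ in the ball implies $g=I$.

\begin{lemma}[Stability of frames]\label{lem:stable}
The pairs consisting of a radius $R$ and an $R$-regular frame form an open subset of $[0,\infty)\times\cF$. For some $r_0>0$, all frames are $r_0$-regular. If a frame at $C$ is $R$-regular, then
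\begin{equation}\label{eq:sandwich}
\int_{H\in\cH,\,\|H\|\le R}e^{-\|H\|^2/(2\sigma^2)}|J(H)|\,dH\le Z(C,\sigma)\le\int_{\cH}e^{-\|H\|^2/(2\sigma^2)}|J(H)|\,dH .
\end{equation}
\end{lemma}

\subsection{Distance from the identity}

At $C=I$ we take $S_k=E_k=e_ke_k^T$ and $W_k=0$. The horizontal space $\cH_0$ consists of the symmetric matrices with zero diagonal, and $\off$ denotes the orthogonal projection onto it. For diagonal $A$ and $H\in\cH_0$, inequality \eqref{eq:emi} gives
\begin{equation}\label{eq:pole}
d_\AI(e^A,e^H)^2\ge\|A\|^2+\|H\|^2 .
\end{equation}
Thus $\rho(I,\pi(e^H))=\|H\|$, and $e^H$ is the only point of its fiber at this distance from $I$. Also $J>0$, because $S^*NK=S^*MS\succ0$. Together with completeness, these facts make $H\mapsto\pi(e^H)$ a diffeomorphism from $\cH_0$ onto $\Corr_p$. This is a known instance of the decomposition of \citet{Mos55}; see \citet{AH26} for its history in the correlation literature.

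For an even function $w$ of $t$, define the $p\times p$ matrix $\Gamma(w)=S^*w(T)S$, with entries $\sum_{i,j}w(t_{ij})q_{ik}q_{jk}q_{il}q_{jl}$. Let
\[
\cG(H)=\tr\{\Gamma(\cosh^2t)^{-1}\Gamma(t\sinh t\cosh t)\}-\tr\{\Gamma(t\coth t)^{-1}\Gamma(t^2)\}.
\]
Write $F=\rho^2/2$, and let $\Delta_1$ and $\Delta_2$ be the Laplacians in its two arguments.

\begin{lemma}[Laplacian gap]\label{lem:gap}
For every $H\in\cH_0$, the function $F$ is smooth near $(I,\pi(e^H))$. At that pair,
\[
\Delta_1F-\Delta_2F=\cG(H),\qquad 0\le\cG(H)\le p\|H\|.
\]
As $H\to0$, we have $\cG(H)=\frac23\sum_k\|\off(T^2E_k)\|^2+O(\|H\|^6)$.
\end{lemma}

On a symmetric space the two Laplacians agree. Here their difference has one sign at all distances, so it survives integration against a Gaussian of any width.

\section{Center dependence of the normalizing constant}\label{sec:center}

We first describe $Z$ near the identity, then measure its variation over the whole manifold, and finally draw the consequence for Fr\'echet means.

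\subsection{Every dimension and every dispersion}

The average Laplacian gap gives the second derivative of the log-normalizer. Define
\[
\kappa_p(\sigma)=\frac{1}{d\,\sigma^2}\,\E\{\cG(\Log_I C')\},\qquad C'\sim\mathcal N(I,\sigma).
\]

\begin{theorem}[Center dependence]\label{thm:main}
Let $p\ge3$ and $\sigma>0$. Then $0<\kappa_p(\sigma)<\infty$ and, as $C\to I$,
\begin{align}
\log Z(C,\sigma)&=\log Z(I,\sigma)-\tfrac12\kappa_p(\sigma)\rho(C,I)^2+o\{\rho(C,I)^2\},\label{eq:main1}\\
\nabla_C\log Z(C,\sigma)&=\kappa_p(\sigma)\Log_C(I)+o\{\rho(C,I)\}.\label{eq:main2}
\end{align}
In particular, $Z(\cdot,\sigma)$ is not constant, and $I$ is a strict local maximum and an isolated critical point. As $\sigma\downarrow0$, we have $\kappa_p(\sigma)=(p-2)\sigma^2/8+O(\sigma^4)$.
\end{theorem}

The Fisher-transform case $p=2$ is therefore the only one in which some dispersion gives a center-free normalizer.

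\subsection{Size of the variation}

Global statements need estimates that remain valid near singular matrices. The expansion below is given by \citet[Proposition 9]{You26} for compact sets of centers. Compactness of $\cF$ removes that restriction.

\begin{proposition}[Uniform bounds]\label{prop:uniform}
There is $c>0$, depending only on $p$, such that for all $C$ and $\sigma$,
\begin{equation}\label{eq:uniform}
c\min(\sigma,\sigma^d)\le Z(C,\sigma)\le\int_{\R^d}e^{-\|x\|^2/(2\sigma^2)+\|\eta_p\|\|x\|}\,dx .
\end{equation}
As $\sigma\downarrow0$, uniformly over $C\in\Corr_p$,
\[
Z(C,\sigma)=(2\pi\sigma^2)^{d/2}\{1-\Scal(C)\sigma^2/6+O(\sigma^4)\}.
\]
\end{proposition}

At a generic boundary point the normalizer has an exact limit. Note that $\SPD^{p-1}$ also has dimension $d$.

\begin{proposition}[Boundary limit]\label{prop:boundary}
Let $C_m\in\Corr_p$ converge entrywise to a matrix of rank $p-1$ whose null vector has no zero entry. Then $Z(C_m,\sigma)\to Z_{p-1}^\AI(\sigma)$ for every $\sigma>0$.
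\end{proposition}

Dropping the normalizer distorts a log-density ratio between two centers. The worst-case error is
\[
\omega_p(\sigma)=\sup_{C}\log Z(C,\sigma)-\inf_{C}\log Z(C,\sigma).
\]

\begin{theorem}[Order of the variation]\label{thm:size}
For each $p\ge3$ there are constants $0<c_p\le c_p'<\infty$ such that
\[
c_p\sigma^2\le\omega_p(\sigma)\le c_p'\sigma^2\qquad\text{for all }\sigma>0.
\]
Moreover,
\begin{gather}
\frac{(p-1)(p-2)}{48}\le\lim_{\sigma\downarrow0}\frac{\omega_p(\sigma)}{\sigma^2}\le\frac{p^2-1}{6},\label{eq:small}\\
\frac{p(p-2)}{16}\le\liminf_{\sigma\to\infty}\frac{\omega_p(\sigma)}{\sigma^2}\le\limsup_{\sigma\to\infty}\frac{\omega_p(\sigma)}{\sigma^2}\le\frac{p(p-1)}2.\label{eq:large}
\end{gather}
The lower bounds in \eqref{eq:small} and \eqref{eq:large} also hold with $\log\{Z^\AI_{p-1}(\sigma)/Z(I,\sigma)\}$ in place of $\omega_p(\sigma)$.
\end{theorem}

By the last assertion, the local maximum at the identity is not a global one when $\sigma$ is small or large.

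\subsection{Fr\'echet drift}

\citet[Corollary 2]{You26} observed that a center with $\nabla_CZ\ne0$ is not a Fr\'echet mean of its own distribution. We say that such a parameter \emph{has drift}. Let $\widehat C_F$ be any minimizer of $\sum_{i\le n}\rho(C_i,\cdot)^2$.

\begin{corollary}[Generic inconsistency]\label{cor:drift}
Let $p\ge3$.
\begin{enumerate}[label=(\alph*)]
\item For every $\sigma>0$, the pair $(C,\sigma)$ has drift for all $C\ne I$ in a neighborhood of $I$.
\item For $C$ outside a proper algebraic subset of $\Corr_p$, the pair $(C,\sigma)$ has drift for all $\sigma$ outside a discrete subset of $(0,\infty)$. Hence almost every parameter has drift.
\item If $(C_0,\sigma_0)$ has drift and $C_1,C_2,\dots$ are independent draws from $\mathcal N(C_0,\sigma_0)$, then $\liminf_n\rho(\widehat C_F,C_0)>0$ almost surely.
\end{enumerate}
\end{corollary}

Drift can vanish away from the identity. Take $\sigma$ small or large, and let a common correlation decrease from $0$ to $-1/(p-1)$. By the preceding results, $Z$ first falls below $Z(I,\sigma)$ and then tends to a limit above it. It thus has an interior minimum along this path, where permutation symmetry forces the full gradient to vanish.

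\section{Likelihood-based inference}\label{sec:likelihood}

The consistency theorem of \citet[Theorem 2]{You26} confines the search to a compact set that contains the truth. The lower bound in \eqref{eq:uniform} makes this unnecessary, because the likelihood cannot gain from a vanishing normalizer near the boundary.

\begin{theorem}[Unrestricted maximum likelihood]\label{thm:mle}
If $C_1,\dots,C_n$ are not all equal, the likelihood attains its maximum on $\Corr_p\times(0,\infty)$. For independent draws from $\mathcal N(C_0,\sigma_0)$, every measurable sequence of maximizers $(\widehat C,\widehat\sigma)$ converges almost surely to $(C_0,\sigma_0)$, and
\[
\sqrt n\,\bigl(\Log_{C_0}\widehat C,\ \widehat\sigma-\sigma_0\bigr)\rightsquigarrow N_{d+1}(0,\mathcal I^{-1}).
\]
Here $\mathcal I$ is the covariance matrix of $(V/\sigma_0^2,\|V\|^2/\sigma_0^3)$, with $V=\Log_{C_0}C_1$ in orthonormal coordinates. It is the Fisher information and is always nonsingular.
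\end{theorem}

The same bound settles a question of \citet[Section 4.2]{You26} about profiling. Since $Z(C,\sigma)\to\infty$ as $\sigma\to\infty$, the probability of every fixed ball tends to zero. The radial second moment therefore tends to infinity, and the profile scale equation has a solution for every positive value of the empirical second moment.

\section{Discussion}\label{sec:discussion}

Center dependence is present at every dispersion once $p\ge3$, but its effects differ in size. Near the identity, \eqref{eq:score} and \eqref{eq:main2} show that the mean of $\Log_C(C')$ points toward independence, with relative length about $(p-2)\sigma^4/8$ for small $\sigma$. This is consistent with the close agreement between Fr\'echet and likelihood fits in the simulations of \citet{You26}. Comparisons between distant centers, as in a mixture model, are more sensitive. Their error can be of order $p^2\sigma^2$ per observation in both limiting regimes.

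Our constants $c_p$ and $c_p'$ rely on compactness, and we have not shown that $\omega_p(\sigma)/(p^2\sigma^2)$ stays between absolute constants at intermediate dispersion. We also do not know whether $Z_{p-1}^\AI(\sigma)$ is the supremum of $Z(\cdot,\sigma)$. Finally, Theorem~\ref{thm:mle} concerns exact maximizers. It does not address their uniqueness in finite samples or the error of numerical integration.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Materials}\end{center}
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs}

The proofs appear in the order of the statements. The letter $c$ denotes a positive constant that may change between occurrences. Unless stated otherwise, it depends only on $p$.

\subsection{Proof of Lemma~\ref{lem:density}}

We project the ambient exponential orthogonally to the orbit, and then expand the resulting determinants.

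For $a\ne0$, the matrix $e^{-T}Xa=e^{-H/2}(Xa)e^{H/2}$ is nonzero and similar to $Xa$. It therefore satisfies \eqref{eq:real}, so its symmetric part $Ka$ is nonzero. The maps $S$ and $K(K^*K)^{-1/2}$ are isometries and $N$ is a contraction, which gives $|J|\le j_p$. The bound on $j_p$ follows from $\sinh t\le te^t$ for $t\ge0$.

For a frame at $C$, the curve $e^{sX_k/2}e^He^{sX_k^T/2}$ has initial velocity $Ke_k$ under our identification. Thus the range of $K$ is the vertical space at $e^H$. The Jacobian of $\Exp_C$ is the volume spanned by the projections of the $N^{-1}U_a$ orthogonal to this range. It equals $|\det(K,\,N^{-1}U)|/\det(K^*K)^{1/2}$, and
\begin{equation}\label{eq:block}
|\det(K,\,N^{-1}U)|=j_p(H)\,|\det(NK,\,U)|=j_p(H)\,|\det(S^*NK)|.
\end{equation}

Put $B=S^*TW$, so that $B_{kl}=\frac12\tr(H[W_l,S_k])$. The symmetric and skew parts of $[X_k,X_l]=0$ give
\begin{equation}\label{eq:commute}
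[W_k,S_l]=[W_l,S_k],\qquad [S_k,S_l]=-[W_k,W_l].
\end{equation}
Hence $B$ is symmetric. Since $NK=MS-TW$, we have, up to $O(\|H\|^3)$,
\begin{align*}
\log j_p(H)&=\tfrac16\|TS\|^2+\tfrac16\|TU\|^2,\\
\log\det(S^*NK)&=-\tr B+\tfrac13\|TS\|^2-\tfrac12\|B\|^2,\\
\tfrac12\log\det(K^*K)&=-\tr B+\tfrac12\|TS\|^2+\tfrac12\|TW\|^2-\|B\|^2.
\end{align*}
The remainders are uniform because frames are bounded. Combining these lines with $\|TW\|^2=\|B\|^2+\|U^*TW\|^2$ yields \eqref{eq:Jexp}. \qed

\subsection{Proof of Proposition~\ref{prop:scal}}

The curvature is read from the normal-coordinate expansion \citep{Gray73}
\begin{equation}\label{eq:gray}
J(H)=1-\tfrac16\Ric(H,H)-\tfrac1{12}(\nabla_H\Ric)(H,H)+O(\|H\|^4).
\end{equation}
Comparing with \eqref{eq:Jexp} and summing over $H=U_b$ gives
\[
\Scal(C)=-\frac14\sum_{a,b}\|[U_a,U_b]\|^2+\frac34\sum_{k,a,b}\langle U_a,[W_k,U_b]\rangle^2.
\]
For symmetric $V$, the squared Hilbert--Schmidt norm of $[V,\cdot]$ on $\Sym^p$ is the sum of the squared eigenvalue gaps, namely $\chi(V)=p\|V\|^2-(\tr V)^2$. Since $I$ lies in the span of the $S_k$, we have $\sum_a\chi(U_a)=pd$ and $\sum_k\chi(S_k)=p^2-p$. The mixed terms $\|[U_a,S_k]\|^2$ cancel in the difference, leaving
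\[
\sum_{a,b}\|[U_a,U_b]\|^2-\sum_{k,l}\|[S_k,S_l]\|^2=\frac{p(p-1)(p-2)}2 .
\]
The formula now follows from \eqref{eq:commute}.

By \eqref{eq:real}, $W$ is a contraction. Its rank is at most $p-1$ because $I\in\fa$, so $\sum_k\|W_k\|^2\le p-1$. The Killing forms of $\mathfrak{gl}_p$ and $\mathfrak{so}_p$ show that $[W_k,\cdot]$ has squared Hilbert--Schmidt norm $2p\|W_k\|^2$ on all matrices and $(p-2)\|W_k\|^2$ on skew matrices. On $\Sym^p$ the value is therefore $(p+2)\|W_k\|^2$. The two sums in the proposition are thus at most $(p-1)(p-2)$ and $(p-1)(p+2)$. With weights $1/4$ and $3/4$, these add to $p^2-1$.

For a single nonzero correlation $r$, there is a frame with all $S_k$ diagonal,
\[
S_1=(E_1-E_2)/\sqrt2,\qquad W_1=r(e_1e_2^T-e_2e_1^T)/\sqrt2,
\]
and $W_k=0$ for $k>1$. On $\cH_0$, the map $\off[W_1,\cdot]$ rotates the entries $(1,l)$ and $(2,l)$ at speed $|r|/\sqrt2$ for each $l\ge3$, and annihilates the other entries. The two sums are then $0$ and $(p-2)r^2$. \qed

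\subsection{Proof of Lemma~\ref{lem:stable}}

Openness follows from a limiting argument and local injectivity. The integral bounds follow from the area formula.

The condition on $J$ is open by continuity. Suppose that a sequence of frames converges to an $R$-regular frame, that $R_m\to R$, and that the $m$th frame violates the second condition. That is,
\[
g_me^{H_m}g_m^T=e^{H_m'},\qquad g_m\ne I,\qquad \|H_m\|,\|H_m'\|\le R_m .
\]
The matrix $e^{-H_m'/2}g_me^{H_m/2}$ is orthogonal, so $g_m$ and $g_m^{-1}$ are bounded. Along a subsequence, $(g_m,H_m,H_m')\to(g,H,H')$ with $g\in\fa_+$. Regularity gives $g=I$ and $H=H'$.

For the $m$th frame define $\Psi_m(a,u)=(I+Xa)e^{Uu}(I+Xa)^T$, and define $\Psi$ in the same way for the limit frame. Then $\Psi_m\to\Psi$ locally in $C^1$. At $(0,U^*H)$ the differential of $\Psi$ is $(2K,\,N^{-1}U)$, which is invertible by \eqref{eq:block}. Hence $\Psi_m$ is injective on a fixed neighborhood of this point for all large $m$. The displayed equation gives two distinct points of that neighborhood with the same image, a contradiction.

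Every frame is $0$-regular, since $J(0)=1$ and the only orthogonal matrix with positive eigenvalues is $I$. Openness and compactness of $\cF$ then provide $r_0$.

For an $R$-regular frame at $C$, the map $\Exp_C$ is injective on the $R$-ball and $\rho(C,\Exp_CH)\le\|H\|$. This gives the lower bound in \eqref{eq:sandwich}. By completeness, every $C'$ has a preimage of norm $\rho(C,C')$, which gives the upper bound. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Both Laplacians are obtained from Schur complements of \eqref{eq:hess}. We compare them by interpolating between two weight functions.

\emph{Smoothness.} The value $F(\pi\Sigma_1,\pi\Sigma_2)$ is the minimum over diagonal $A$ of $\frac12d_\AI(e^{A/2}\Sigma_1e^{A/2},\Sigma_2)^2$. This distance differs from $d_\AI(e^A,e^H)$ by at most $d_\AI(\Sigma_1,I)+d_\AI(\Sigma_2,e^H)$, for every $A$. By \eqref{eq:pole}, all minimizers therefore tend to $0$ as $(\Sigma_1,\Sigma_2)\to(I,e^H)$. The Hessian in $A$ at the limit is $\Gamma_0=\Gamma(t\coth t)\succ0$. By the implicit function theorem the minimum is smooth, and its Hessian is found by minimizing the joint Hessian over $A$.

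\emph{The first Laplacian.} For $Y\in\cH_0$, we have $\log(e^{A/2}e^Ye^{A/2})=A+Y$ up to terms of third order. The joint Hessian in $(A,Y)$ is thus $\langle A+Y,M(A+Y)\rangle$. Eliminating $A$ gives the operator $M-MS\Gamma_0^{-1}S^*M$. It annihilates diagonal matrices, so its trace on $\cH_0$ equals its trace on $\Sym^p$. Since $Y$ is a normal coordinate,
\[
\Delta_1F=\tr M-\tr(\Gamma_0^{-1}S^*M^2S).
\]

\emph{The second Laplacian.} By \eqref{eq:hess}, the Hessian of $\Sigma\mapsto F(I,\pi\Sigma)$ at $e^H$ is $D=M-NS\Gamma_0^{-1}S^*N$. Horizontal geodesics project to geodesics, so $\Delta_2F$ is the trace of $D$ on the orthogonal complement of the range of $K=\cosh(T)S$. Because $S^*NK=\Gamma_0$,
\[
K^*DK=\Gamma(t\coth t\cosh^2t)-\Gamma_0=\Gamma(t\sinh t\cosh t),\qquad K^*K=\Gamma(\cosh^2t).
\]
Consequently,
\[
\Delta_2F=\tr M-\tr(\Gamma_0^{-1}S^*N^2S)-\tr\{\Gamma(\cosh^2t)^{-1}\Gamma(t\sinh t\cosh t)\}.
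\]
The identity $M^2-N^2=T^2$ gives $\Delta_1F-\Delta_2F=\cG(H)$.

\emph{The sign.} Define
\[
\phi(t)=t\tanh t,\qquad \psi(t)=\log\frac{\sinh 2t}{2t},\qquad w_s(t)=e^{s\psi(t)}\,t\coth t,
\]
and $\tau(s)=\tr\{\Gamma(w_s)^{-1}\Gamma(w_s\phi)\}$. Then $w_1=\cosh^2t$ and $\cG=\tau(1)-\tau(0)$. The operator
\[
P=w_s(T)^{1/2}S\,\Gamma(w_s)^{-1}S^*w_s(T)^{1/2}
\]
is an orthogonal projection of rank $p$, and $\tau(s)=\tr\{P\phi(T)\}\in[0,p\|H\|]$. Let $\alpha,\beta$ index the basis $Q_{ij}$. Differentiating $\tau$ and using $P_{\alpha\alpha}=\sum_\beta P_{\alpha\beta}^2$, we obtain
\begin{align*}
\tau'(s)&=\tr\{P\psi(T)\phi(T)\}-\tr\{P\psi(T)P\phi(T)\}\\
&=\frac12\sum_{\alpha,\beta}P_{\alpha\beta}^2\{\psi(t_\alpha)-\psi(t_\beta)\}\{\phi(t_\alpha)-\phi(t_\beta)\}.
\end{align*}
This is the usual covariance identity for a determinantal measure with projection kernel; see \citet{Lyons03} for such measures. Both $\phi$ and $\psi$ increase with $|t|$, so $\tau'\ge0$ and $0\le\cG\le p\|H\|$.

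Finally, $\phi=t^2+O(t^4)$, $\psi=\frac23t^2+O(t^4)$, and $P=SS^*+O(\|H\|^2)$ uniformly in $s\in[0,1]$. Hence $\tau'(s)=\frac23\|(1-SS^*)T^2S\|^2+O(\|H\|^6)$, which gives the expansion. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Centers near $I$ may have cut points far away, so differentiating twice under the integral requires justification. We obtain it from a two-sided Taylor bound. Symmetry and Lemma~\ref{lem:gap} then identify the quadratic term.

Let $Y,H\in\cH_0$ with $\|Y\|\le1$, and write
\[
R=\|H\|,\qquad f(Y,H)=F(\pi e^Y,\pi e^H),\qquad k=e^{-f/\sigma^2}.
\]
Then $z(Y):=Z(\pi e^Y,\sigma)=\int_{\cH_0}k(Y,H)J(H)\,dH$.

\emph{Step 1: a Taylor bound.} We claim that
\begin{equation}\label{eq:taylor}
\bigl|f(Y,H)-\tfrac12R^2+\langle Y,H\rangle\bigr|\le\tfrac12(R+3)^2\|Y\|^2 .
\end{equation}
For the upper bound, use $f\le\frac12d_\AI(e^Y,e^H)^2$. Along the geodesic $e^{sY}$, $0\le s\le1$, the Hessian of $\frac12d_\AI(\cdot,e^H)^2$ is at most $R+2$ by \eqref{eq:hess}.

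For the lower bound, put $L(s)=\log(e^{-sA/2}e^He^{-sA/2})$, where the diagonal matrix $A$ is chosen so that $2f=d_\AI(e^Y,e^{L(1)})^2$. The triangle inequality gives $\|L(1)\|\le R+2$. The function $\|L(s)\|=d_\AI(e^{sA},e^H)$ is convex, so it is at most $R+2$ on $[0,1]$. With $T$, $M$, and $N$ built from $L(s)$, differentiation gives $N^{-1}L'=-\cosh(T)A$, that is, $L'=-MA$. Hence $\|L(1)-H\|\le(R+3)\|A\|$. By \eqref{eq:emi} and \eqref{eq:pole},
\begin{align*}
2f\ge\|L(1)-Y\|^2
&\ge R^2+\|A\|^2-2\langle Y,H\rangle-2(R+3)\|A\|\|Y\|\\
&\ge R^2-2\langle Y,H\rangle-(R+3)^2\|Y\|^2 .
\end{align*}

\emph{Step 2: expansion of the integral.} The triangle inequality gives $|f(Y,H)-f(0,H)|\le(R+1)\|Y\|$ and $2f\ge(R-1)_+^2$. Together with \eqref{eq:taylor}, this yields
\[
\bigl|k(Y,H)-k(0,H)\{1+\sigma^{-2}\langle Y,H\rangle\}\bigr|\le b(R)\|Y\|^2,
\qquad b(R)=c(1+R)^2e^{-(R-1)_+^2/(2\sigma^2)},
\]
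where $c$ may depend on $\sigma$. By Lemma~\ref{lem:density}, $b(R)J(H)$ is integrable. For each $H$, the function $k(\cdot,H)$ is smooth near $0$ by Lemma~\ref{lem:gap}. Dominated convergence therefore gives
\[
z(Y)=z(0)+z_1(Y)+\tfrac12z_2(Y)+o(\|Y\|^2),
\]
where $z_1$ is linear and $z_2$ is a quadratic form with trace $\int\Delta_1k\,d\vol$.

The function $z$ is invariant under conjugation by signed permutation matrices. Sign changes force $z_1=0$. They also remove all cross terms from $z_2$, because two distinct pairs of indices are separated by an index that belongs to only one of them. Permutations make the remaining coefficients equal. Thus $z_2$ is a multiple of $\|Y\|^2$.

\emph{Step 3: the trace.} The gradients of $F$ in its two arguments both have norm $\rho$. At $Y=0$, Lemma~\ref{lem:gap} therefore gives
\[
\Delta_1k-\Delta_2k=-\sigma^{-2}k\,\cG.
\]
In particular, $\Delta_2k$ is integrable. By the divergence theorem, its integral over the ball of radius $r$ about $I$ is $-r\sigma^{-2}e^{-r^2/(2\sigma^2)}\int_{\|H\|=r}J$, which tends to $0$. Hence $\tr z_2=-\sigma^{-2}\int k\,\cG\,d\vol$, and $z_2(Y)=-\kappa_p(\sigma)z(0)\|Y\|^2$. This proves \eqref{eq:main1}.

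\emph{Step 4: positivity.} We have $4T^2E_l=H^2E_l+E_lH^2-2HE_lH$. Its $(l,j)$ entry is $(H^2)_{lj}$ for $j\ne l$, and its $(i,j)$ entry is $-2H_{il}H_{lj}$ for distinct $i,j,l$. Let $H$ be a Euclidean Gaussian on $\cH_0$ with covariance $\sigma^2$ times the identity, so that each off-diagonal entry has variance $v=\sigma^2/2$. Then
\[
\E\|\off(4T^2E_l)\|^2=2(p-1)(p-2)v^2+4(p-1)(p-2)v^2 .
\]
The quartic term of $\cG$ thus has mean $p(p-1)(p-2)\sigma^4/16>0$. It follows that the continuous nonnegative function $\cG$ is not identically zero, so $\kappa_p(\sigma)>0$ for every $\sigma$. Since $J=1+O(\|H\|^2)$ near $0$ and $J\cG$ grows at most exponentially, the same mean divided by $d\sigma^2$ gives the expansion of $\kappa_p$.

\emph{Step 5: the gradient.} By Step 1, $k(Y,H)$ is the maximum of $e^{-d_\AI(e^Y,\Sigma)^2/(2\sigma^2)}$ over the points $\Sigma$ in the fiber of $e^H$ with $R\le d_\AI(I,\Sigma)\le R+2$. By \eqref{eq:hess}, the Hessians in $Y$ of all these functions are bounded by $b(R)$ on the unit ball, after enlarging $c$. Hence $k(Y,H)+b(R)\|Y\|^2$ is convex there, and so is $z(Y)+b_0\|Y\|^2$ with $b_0=\int bJ$.

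As $\varepsilon\downarrow0$, the differentiable convex functions $\varepsilon^{-2}\{z(\varepsilon Y)-z(0)\}+b_0\|Y\|^2$ converge pointwise to $\frac12z_2(Y)+b_0\|Y\|^2$. When differentiable convex functions converge pointwise to a differentiable one on an open convex set, their gradients converge locally uniformly \citep[Theorem 25.7]{Rock70}. Thus $\nabla z(Y)=-\kappa_p(\sigma)z(0)Y+o(\|Y\|)$, which is \eqref{eq:main2} in normal coordinates. \qed

\subsection{Proof of Proposition~\ref{prop:uniform}}

All three estimates come from Lemmas~\ref{lem:density} and~\ref{lem:stable} with $R=r_0$.

The upper bound in \eqref{eq:uniform} is immediate. The two sides of \eqref{eq:sandwich} differ by a Gaussian tail, which is uniformly smaller than any power of $\sigma$ as $\sigma\downarrow0$. On the $r_0$-ball, $J$ is positive and its derivatives in $H$ are continuous in the frame, hence uniformly bounded. So \eqref{eq:gray} holds uniformly in $C$. Its cubic term integrates to zero, and the expansion follows.

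By compactness, $J\ge c$ on the $r_0$-ball for all frames. Every ball of radius $r\le r_0$ thus has volume at least $cr^d$. The manifold is complete and noncompact, so a minimizing ray leaves every point. Placing disjoint $r_0$-balls along such a ray shows that every ball of radius $r\ge r_0$ has volume at least $cr$. Restricting the integral for $Z$ to the ball of radius $\sigma$ gives the lower bound. \qed

\subsection{Proof of Proposition~\ref{prop:boundary}}

We identify the limiting algebra and show that its frames are regular at every radius.

By compactness it suffices to treat a subsequence along which frames at $C_m$ converge. Let $\fa$ and $\cH$ belong to the limit frame. Let $C_*=\lim C_m$ have unit null vector $u$, and let $\varepsilon_m$ be the smallest eigenvalue of $C_m$. For diagonal $A$,
\[
\varepsilon_m^{1/2}C_m^{-1/2}AC_m^{1/2}\to uu^TAC_*^{1/2}=u(C_*^{1/2}Au)^T .
\]
Since $u$ has no zero entry, $C_*^{1/2}Au$ ranges over $u^\perp$. Counting dimensions gives
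\[
\fa=\R I+\{uw^T:w\perp u\}.
\]
Hence $\cH$ consists of the traceless matrices $H=H_1\oplus h$ that are block diagonal for $u^\perp\oplus\R u$.

The function $J$ is unchanged by an orthogonal change of the basis $X_k$. Take the basis formed by $I/\sqrt p$ and $X_i=\sqrt2\,uw_i^T$, where the $w_i$ are orthonormal eigenvectors of $H_1$ with eigenvalues $h_i$. Then $TX_i=t_iX_i$ with $t_i=(h-h_i)/2$, so $Ke_i=e^{-t_i}S_i$. Therefore
\[
J(H)=j_p(H)\prod_{i<p}\frac{t_i}{\sinh t_i}=j_{p-1}(H_1)>0 .
\]
An element of $\fa_+$ has the form $g=a(I+uw^T)$ with $a>0$. Suppose $ge^Hg^T=e^{H'}$ with $H,H'\in\cH$. Determinants give $a=1$, and the off-diagonal block gives $e^{H_1}w=0$. So $g=I$, and the limit frame is $R$-regular for all $R$.

By Lemma~\ref{lem:stable}, for each $R$ the bounds \eqref{eq:sandwich} hold at $C_m$ for all large $m$. Let $m\to\infty$ and then $R\to\infty$, using the bound of Lemma~\ref{lem:density} for domination. We obtain
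\[
Z(C_m,\sigma)\to\int_\cH e^{-\|H\|^2/(2\sigma^2)}j_{p-1}(H_1)\,dH .
\]
Both $\cH$ and $\Sym^{p-1}$ are orthogonal sums of a line and the traceless matrices in $\Sym^{p-1}$, and $j_{p-1}$ depends only on the traceless component. The integral thus equals $Z_{p-1}^\AI(\sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}

We treat the two limits first and cover the remaining dispersions with Theorem~\ref{thm:main}. By Proposition~\ref{prop:boundary}, $\omega_p(\sigma)\ge\log\{Z_{p-1}^\AI(\sigma)/Z(I,\sigma)\}$.

\emph{Step 1: small dispersion.} By Propositions~\ref{prop:scal} and~\ref{prop:uniform},
\[
\omega_p(\sigma)/\sigma^2\to(\sup\Scal-\inf\Scal)/6\le(p^2-1)/6.
\]
Integrating $j_{p-1}(H)=1+\{(p-1)\|H\|^2-(\tr H)^2\}/24+O(\|H\|^4)$ gives
\[
Z_{p-1}^\AI(\sigma)=(2\pi\sigma^2)^{d/2}\Bigl\{1+\frac{(p+1)(p-1)(p-2)}{48}\sigma^2+O(\sigma^4)\Bigr\}.
\]
The corresponding coefficient for $Z(I,\sigma)$ is $p(p-1)(p-2)/48$. This proves \eqref{eq:small}.

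\emph{Step 2: the upper bound at large dispersion.} For fixed $m$ and $a\ge0$, polar coordinates give
\begin{equation}\label{eq:radial}
\int_{\R^m}e^{-(\|x\|-1)_+^2/(2\sigma^2)+a\|x\|}\,dx\le e^{a^2\sigma^2/2+O(\log\sigma)}\qquad(\sigma\to\infty).
\end{equation}
By \eqref{eq:uniform}, it follows that $\sup_C\log Z\le\|\eta_p\|^2\sigma^2/2+O(\log\sigma)$.

Let $\Omega=\{e^H:\lambda\in\sigma^2\eta_p+[0,1]^p\}\subset\SPD^p$. For large $\sigma$, all $t_{ij}$ with $i<j$ exceed $1$ on $\Omega$, and \eqref{eq:weyl} gives
\begin{equation}\label{eq:shell}
Z_p^\AI(\sigma)\ge\int_\Omega e^{-d_\AI(I,\Sigma)^2/(2\sigma^2)}\,d\vol_\AI(\Sigma)\ge c\,e^{\|\eta_p\|^2\sigma^2/2}.
\end{equation}
Fix $C$ with its algebra $\fa$, and fix $\Sigma\in\Omega$. We bound the volume of the part of the orbit of $\Sigma$ that lies in $\Omega$. Put $h=\Sigma^{-1/2}g\Sigma^{1/2}$ for $g\in\fa_+$. The orbit is isometric to the set of matrices $hh^T$, and $h$ ranges over the positive part of a conjugate of the diagonal algebra. The volume of the orbit is a Haar measure on this group. Evaluating it at $h=I$ identifies it as $2^p\,dh/\det h$, where $dh$ is Lebesgue measure for the norm $\|\sym h\|$.

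If $g\Sigma g^T\in\Omega$, then $\det h\ge e^{-p/2}$ and $\|h\|_{\rm op}^2\le e^{(p-1)\sigma^2+1}$. Each orbit therefore meets $\Omega$ in volume at most $ce^{p(p-1)\sigma^2/2}$. Integrate over the fibers of the submersion and use that $\pi$ does not increase distances. The middle term of \eqref{eq:shell} is then at most $ce^{p(p-1)\sigma^2/2}Z(C,\sigma)$. Hence
\[
\inf_C\log Z\ge\{\|\eta_p\|^2-p(p-1)\}\sigma^2/2-O(1),
\]
which gives the upper bound in \eqref{eq:large}.

\emph{Step 3: the lower bound at large dispersion.} For $\Sigma=e^H$ with arbitrary $H\in\Sym^p$, the map $A\mapsto e^{A/2}\Sigma e^{A/2}$ on diagonal matrices has Jacobian
\[
v(\Sigma)=\{\det\Gamma(\cosh^2t)\}^{1/2}\ge1 .
\]
It is constant along each fiber, because the group is commutative and acts by isometries. Consider the tube $\{e^{A/2}e^Ye^{A/2}:Y\in\cH_0,\ \|A\|\le1\}$. It meets each fiber in volume $cv$, and $\rho(I,\pi\Sigma)\ge d_\AI(I,\Sigma)-1$ on it. Integrating over fibers and then enlarging the tube to the whole cone gives
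\begin{equation}\label{eq:tube}
Z(I,\sigma)\le c\int_{\Sym^p}e^{-(\|H\|-1)_+^2/(2\sigma^2)}\,\frac{j_p(H)}{v(e^H)}\,dH .
\end{equation}

Write $\Pi(q)=\prod_l|q_l|$ for a vector $q$. The matrix $(\langle Q_{1j},E_l\rangle)_{j,l}$ has entries $q_{1l}q_{jl}$, multiplied by $\sqrt2$ when $j\ne1$. Since $(q_{jl})$ is orthogonal, its absolute determinant is $2^{(p-1)/2}\Pi(q_1)$. Keep only this minor in the Cauchy--Binet expansion of $\det\Gamma(\cosh^2t)$, and then do the same with the $Q_{jp}$. This gives
\[
v\ge c\,\Pi(q_1)\,e^{\sum_jt_{1j}},\qquad v\ge c\,\Pi(q_p)\,e^{\sum_jt_{jp}}.
\]
Their geometric mean is $v\ge c\{\Pi(q_1)\Pi(q_p)\}^{1/2}e^{\mu^T\lambda}$, where $\mu=p(e_1-e_p)/4$.

Fix $0<s<1$ and use $v^{-1}\le v^{-s}$ in \eqref{eq:tube}. By the Cauchy--Schwarz inequality,
\[
\int\{\Pi(q_1)\Pi(q_p)\}^{-s/2}\,dq\le\int\Pi(q_1)^{-s}\,dq<\infty,
\]
since $(q_{1l}^2)_l$ has the Dirichlet distribution with all parameters $1/2$. Now \eqref{eq:weyl} and \eqref{eq:radial} give $\limsup\sigma^{-2}\log Z(I,\sigma)\le\|\eta_p-s\mu\|^2/2$. Let $s\uparrow1$ and apply \eqref{eq:shell} in size $p-1$. We obtain
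\begin{align*}
\liminf_{\sigma\to\infty}\frac1{\sigma^2}\log\frac{Z_{p-1}^\AI(\sigma)}{Z(I,\sigma)}
&\ge\frac{\|\eta_{p-1}\|^2-\|\eta_p\|^2+2\eta_p^T\mu-\|\mu\|^2}{2}\\
&=\frac12\Bigl\{-\frac{p(p-1)}4+\frac{p(p-1)}2-\frac{p^2}8\Bigr\}=\frac{p(p-2)}{16}.
\end{align*}

\emph{Step 4: intermediate dispersion.} On a compact subinterval of $(0,\infty)$, $\omega_p$ is bounded by \eqref{eq:uniform}. It is lower semicontinuous, being a supremum of continuous functions, and it is positive by Theorem~\ref{thm:main}. It therefore has a positive minimum there. With \eqref{eq:small} and \eqref{eq:large}, this provides $c_p$ and $c_p'$. \qed

\subsection{Proof of Corollary~\ref{cor:drift}}

Part (a) is contained in \eqref{eq:main2}. Part (b) uses analyticity in $\sigma$, and part (c) uses the law of large numbers.

The metric is rational in the entries of $C$, by the formula for the horizontal lift \citep[Lemma 1]{You26}. So $\Scal$ is rational, and it is nonconstant by Proposition~\ref{prop:scal}. Its critical points thus lie in a proper algebraic subset. Fix $C$ outside this subset.

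By \eqref{eq:score}, $\sigma^2\nabla_CZ=\int\Log_C(C')e^{-\rho(C,C')^2/(2\sigma^2)}d\vol(C')$. This is a Laplace transform in $1/(2\sigma^2)$ that converges absolutely on the positive half-line, so it is real analytic in $\sigma$. As $\sigma\downarrow0$, the contribution from outside a small ball is exponentially small. Inside the ball, insert \eqref{eq:gray}. The constant and quadratic terms vanish by parity. Gaussian fourth moments turn the cubic term into $-\sigma^4(\nabla\Scal+2\operatorname{div}\Ric)/12$, and $2\operatorname{div}\Ric=\nabla\Scal$ by the contracted Bianchi identity. Therefore
\[
\nabla_C\log Z(C,\sigma)=-\tfrac16\sigma^2\nabla\Scal(C)+O(\sigma^3).
\]
The analytic function is not identically zero, so its zeros are discrete. Fubini's theorem completes (b).

For (c), set
\begin{equation}\label{eq:rn}
r_n(C)=\Bigl\{\frac1n\sum_{i\le n}\rho(C_i,C)^2\Bigr\}^{1/2},\qquad r(C)=\{\E\rho(C_1,C)^2\}^{1/2}.
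\end{equation}
Both functions are $1$-Lipschitz by Minkowski's inequality. The gradient of $r^2$ at $C_0$ is $-2\sigma_0^2\nabla_C\log Z(C_0,\sigma_0)\ne0$, so $r(C')<r(C_0)$ for some $C'$. Almost surely,
\[
\rho(\widehat C_F,C_0)\ge r_n(C_0)-r_n(\widehat C_F)\ge r_n(C_0)-r_n(C')\to r(C_0)-r(C')>0.
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:mle}}

We first confine the maximizers to a compact set. The limit law then follows from differentiability in quadratic mean, which needs no second derivatives at the cut locus.

\emph{Existence.} With the notation of \eqref{eq:rn}, the average negative log-likelihood satisfies
\[
L_n(C,\sigma)=\frac{r_n(C)^2}{2\sigma^2}+\log Z(C,\sigma)\ge\frac{r_n(C)^2}{2\sigma^2}+\log\{c\min(\sigma,\sigma^d)\}.
\]
Suppose $\inf_Cr_n(C)\ge\delta>0$, and $r_n(C_0)\le b$ at a fixed point $C_0$. On the set $\{L_n\le b\}$, the last display bounds $\sigma$ above and away from zero, and then bounds $r_n(C)$. Since $\rho(C,C_0)\le r_n(C)+r_n(C_0)$, completeness places this set inside a compact set that depends only on $p$, $\delta$, $b$, and $C_0$. If $C_i\ne C_j$, then $r_n^2\ge\rho(C_i,C_j)^2/(2n)>0$. The continuous function $L_n$ therefore attains its minimum.

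\emph{Consistency.} Under the model, almost surely,
\[
\inf_Cr_n(C)^2\ge\frac1{2n}\sum_{i\le n/2}\rho(C_{2i-1},C_{2i})^2\to\tfrac14\E\rho(C_1,C_2)^2>0,
\]
and both $r_n(C_0)$ and $L_n(C_0,\sigma_0)$ converge. Hence all maximizers eventually lie in one compact set. Almost surely, $r_n\to r$ on a countable dense set, and so locally uniformly by the Lipschitz property. Thus $L_n$ converges locally uniformly to $L=r^2/(2\sigma^2)+\log Z$. The difference $L-L(C_0,\sigma_0)$ is a Kullback--Leibler divergence. It vanishes only at the true parameter, because distinct parameters give distinct densities \citep[Proposition 8]{You26}. Strong consistency follows.

\emph{Limit law.} We apply \citet[Theorem 5.39]{vdV98}. It states that a consistent MLE is asymptotically normal, with covariance the inverse Fisher information, under three conditions at an interior parameter. The model must be differentiable in quadratic mean, the log-density must be locally Lipschitz in the parameter with a square-integrable constant, and the information must be nonsingular.

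Use normal coordinates at $C_0$, and write $R=\rho(C_0,C')$. On a small neighborhood of $(C_0,\sigma_0)$, the log-density at $C'$ has Lipschitz constant $c(1+R)^2$. The square root of the density has Lipschitz constant $c(1+R)^2e^{-(R-1)_+^2/(16\sigma_0^2)}$. Here $c$ depends on the true parameter. By exponential volume growth, the first constant is square integrable under the model, and the second with respect to $\vol$.

For $C'$ outside the cut locus of $C_0$, the log-density is differentiable at the true parameter. Its gradient is the centered version of $(V/\sigma_0^2,\|V\|^2/\sigma_0^3)$, where $V=\Log_{C_0}C'$. Dominated convergence now gives differentiability in quadratic mean, with information $\mathcal I$.

If $\mathcal I$ were singular, some polynomial $\langle a,V\rangle+a_0\|V\|^2$ with $(a,a_0)\ne0$ would be almost surely constant. This is impossible, because $V$ has a positive Lebesgue density near $0$. \qed

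\end{document}
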